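\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{problem}{\bf Problem}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\Large A Short Proof of Exponential Nash Equilibrium Seeking in\\
Strongly Monotone Games under Duration-Limited DoS Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Feng and Hu on distributed
Nash equilibrium (NE) seeking under Denial-of-Service (DoS) attacks. The game
is unconstrained, its pseudo-gradient is $\varepsilon$-strongly monotone and
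$\iota$-Lipschitz, and the network is a strongly connected digraph reweighted
to be balanced. The theorem gives exponential convergence when the consensus
gain is large enough and the attacks obey explicit frequency and duration
bounds. Our main step applies monotonicity at the actual action profile or at
the average estimate, whichever lies farther from the NE. A chain of two
inequalities then replaces the customary four-term expansion, and one
integration finishes the proof. The original theorem follows with its explicit
rate. Moreover, the frequency bound is not used, and the threshold for the
gain times the algebraic connectivity drops from $\iota^2/\varepsilon+\iota$
to $\iota^2/\varepsilon$.
\end{abstract}

\begin{IEEEkeywords}
NE seeking, strong monotonicity, directed graph, DoS attack, exponential
convergence.
\end{IEEEkeywords}

\section{Introduction}

In a non-cooperative game over a network, a player's cost may depend on
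actions that the player cannot observe. Distributed NE seeking deals with this
by letting every player estimate the whole action profile, average the
estimate with those of its neighbors, and follow its own partial gradient. A
DoS attack interrupts the averaging. Feng and Hu \cite[Theorem~1]{FengHu}
showed that, for a strongly monotone and Lipschitz pseudo-gradient and a
strongly connected digraph, exponential convergence survives if the consensus
gain is large and the attacks are limited in frequency and duration. Our
purpose is to simplify the proof of that theorem.

\textit{Literature review:} the attack-free dynamics and their basic analysis
are due to Gadjov and Pavel \cite[Theorem~2]{GadjovPavel}. They extend the
pseudo-gradient to the space of all estimates, and split both the state and
the extended mapping at the average estimate. This gives four products, which
are bounded separately and collected in a $2\times2$ quadratic form. The
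resulting restricted monotonicity property has become the standard tool; see
\cite[Lemma~3]{Pavel}, \cite[Lemmas~3 and~4]{Bianchi} and, for balanced
digraphs with an adjustable gain, \cite{Tang}. The proof in \cite{FengHu} uses
this expansion once without attacks and once under attacks. It then links two
Lyapunov functions by an induction over the switching instants, and pays for
the switches with the frequency bound.

The switching part is known to admit a lighter treatment in other settings.
De Persis and Tesi \cite{DePersisTesi} let a single Lyapunov function decay
between DoS attacks and grow during them. Zhai, Yuan and Su \cite{Zhai} argue
in the same way for a different NE seeking scheme with intermittent
communication. The shortest earlier route to \cite[Theorem~1]{FengHu} that we
know of is to combine this device with the restricted monotonicity lemma, and
most of the work on that route lies in the lemma.

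The contributions of this paper are the following. Firstly, we replace that
lemma by the two inequalities (\ref{chain}). The idea is to let the point at
which monotonicity is used depend on the state: it is the actual profile or
the average estimate, whichever is farther from the NE. The extended mapping,
its Lipschitz lemma and the four-term expansion are then unnecessary.
Secondly, the error term that is quadratic in the disagreement never arises,
so the shorter argument also lowers the gain threshold. Thirdly, we recover
\cite[Theorem~1]{FengHu} with its own constants, using neither a second
Lyapunov function nor a count of switches. The Lyapunov function, the average
estimate and the use of a $2\times2$ form come from \cite{GadjovPavel}, and
the final integration is that of \cite{DePersisTesi}. The step that we believe
to be new is (\ref{chain}).

Section~II collects standard facts, and Section~III states the problem.
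Section~IV contains the algorithm, the theorem and its proof. Section~V gives
two examples, and Section~VI concludes.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$\otimes$ for the Kronecker product, $1_N$ for the all-ones vector, and
$\col(\cdot)$ for stacking. The least eigenvalue of a symmetric matrix $M$ is
$\lambda_{\min}(M)$. The Lebesgue measure of a set $S\subset\R$ is $|S|$.

\subsection{Convex Analysis}\label{sec:convex}
Let $\varepsilon,\iota>0$. A mapping $F:\R^n\to\R^n$ is
$\varepsilon$-strongly monotone and $\iota$-Lipschitz if, for all $x,y$,
\begin{align*}
(x-y)^T(F(x)-F(y))&\ge\varepsilon\|x-y\|^2,\\
\|F(x)-F(y)\|&\le\iota\|x-y\|.
\end{align*}
Such a mapping has exactly one zero, since
$x\mapsto x-\varepsilon\iota^{-2}F(x)$ is a contraction with ratio
$(1-\varepsilon^2/\iota^2)^{1/2}$.

\subsection{Graph Theory}
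Let $\bar{\mathcal G}$ be a digraph on $N\ge2$ nodes with weights
$\bar a_{ij}\ge0$, where $\bar a_{ij}>0$ means that node $i$ hears node $j$.
Its Laplacian is defined by $(\bar\cL v)_i=\sum_j\bar a_{ij}(v_i-v_j)$.

\begin{assumption}\label{as:graph}
$\bar{\mathcal G}$ is strongly connected.
\end{assumption}

By the Perron--Frobenius theorem, there is a vector $\omega$ with positive
entries summing to one such that $\omega^T\bar\cL=0$. As in \cite{FengHu}, put
$a_{ij}=\omega_i\bar a_{ij}$. The Laplacian $\cL$ of these weights has zero
row and column sums, so $v^T\cL v=\frac12\sum_{i,j}a_{ij}(v_i-v_j)^2$. Hence
$\hat\cL=\frac12(\cL+\cL^T)$ is positive semidefinite with kernel spanned by
$1_N$. Let $\lambda_2$ be its least positive eigenvalue. For
$\bx=\col(\bx^1,\dots,\bx^N)$ with $\bx^i\in\R^n$ and
$\bar x=\frac1N\sum_i\bx^i$, the definition of $\lambda_2$ gives, coordinate
by coordinate,
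\begin{equation}\label{gap}
\bx^T(\cL\otimes I_n)\bx\ge\lambda_2\sum_{i}\|\bx^i-\bar x\|^2 .
\end{equation}

\section{Problem Formulation}

\subsection{Non-cooperative Game over Networks}
Player $i$ chooses $x_i\in\R^{n_i}$ and has cost $J_i(x)=J_i(x_i,x_{-i})$.
Here $x=\col(x_1,\dots,x_N)\in\R^n$ is the action profile, and $x_{-i}$ lists
the actions of the other players.

\begin{definition}
\textit{(Nash equilibrium)} A profile $x^*$ is an NE if $x_i^*$ minimizes
$J_i(\cdot,x^*_{-i})$ for every $i$.
\end{definition}

\begin{assumption}\label{as:convex}
Each $J_i$ is differentiable and convex in $x_i$.
\end{assumption}

Write $F_i=\nabla_{x_i}J_i$. The pseudo-gradient is $F=\col(F_1,\dots,F_N)$.

\begin{assumption}\label{as:monotone}
$F$ is $\varepsilon$-strongly monotone and $\iota$-Lipschitz.
\end{assumption}

By convexity, the equilibria are the zeros of $F$. Section~\ref{sec:convex}
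therefore gives a unique NE $x^*$, and $F(x^*)=0$.

\begin{remark}
Assumptions \ref{as:graph}--\ref{as:monotone} follow from those of
\cite{FengHu}. The number called $\iota$ there is the larger of the Lipschitz
constants of $F$ and of its extension, so it is an admissible $\iota$ here.
\end{remark}

\subsection{DoS Attack Model}
Let $\Xi_a\subset[0,\infty)$ be the set of times at which at least one channel
is attacked. It is a union of intervals in \cite{FengHu}, but we only need it
to be measurable. Put $\Xi_a(s,t)=\Xi_a\cap[s,t]$.

\begin{definition}\label{def:duration}
\textit{(Attack Duration)} The attacks have duration parameters $T_0\ge0$ and
$T_a>1$ if
\begin{equation}\label{duration}
|\Xi_a(s,t)|\le T_0+(t-s)/T_a\quad\text{for all }t\ge s\ge0 .
\end{equation}
\end{definition}

The model of \cite{FengHu} also allows at most $N_0+(t-s)/T_f$ attacks in
$[s,t)$, for some $N_0,T_f>0$. We need this frequency bound only to quote the
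original theorem.

\subsection{Main Objective}
Player $i$ holds an estimate $\bx^i\in\R^n$ of the profile, whose $i$th block
is its actual action $x_i$. Let $\bx=\col(\bx^1,\dots,\bx^N)$ and
$\tilde\bx=1_N\otimes x^*$.

\begin{problem}
For the algorithm below, find conditions on the gain and the attacks, and
constants $\varsigma,\eta>0$, such that every solution satisfies
\begin{equation}\label{goal}
\|\bx(t)-\tilde\bx\|^2\le\varsigma e^{-\eta(t-t_0)}\|\bx(t_0)-\tilde\bx\|^2
\end{equation}
for all $t\ge t_0\ge0$.
\end{problem}

\section{Attack-Resilient Distributed NE Seeking}

\subsection{The Distributed NE Seeking Algorithm}
Let $\mathcal R_i^T$ place a vector of $\R^{n_i}$ in the $i$th block of
$\R^n$, with zeros elsewhere. The algorithm of \cite[(9)--(10)]{FengHu} with
gain $\kappa>0$ is
\begin{equation}\label{alg}
\dot\bx^i=-\mathcal R_i^TF_i(\bx^i)-\sum_{j}w_{ij}(t)(\bx^i-\bx^j).
\end{equation}
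For $t\notin\Xi_a$ the weights are $w_{ij}(t)=\kappa a_{ij}$. For $t\in\Xi_a$
they are set to $0$ or $1$ by attack flags; we allow any bounded measurable
weights there. Let $\cL_t$ be the Laplacian of the weights $w_{ij}(t)$, and
fix $c\ge0$ with
\[
\|\cL_t\|\le c\quad\text{for all }t\in\Xi_a .
\]
The right-hand side of (\ref{alg}) is measurable in $t$, is globally Lipschitz
in $\bx$ uniformly in $t$, and vanishes at $\tilde\bx$. So each initial state
gives a unique locally absolutely continuous solution on $[0,\infty)$. Time
derivatives below are understood almost everywhere.

\subsection{Stability Analysis with an Exponential Convergence Rate}
The decay rate will come from the matrix
\[
M=\begin{bmatrix}\varepsilon/N&-\iota/\sqrt N\\
-\iota/\sqrt N&\kappa\lambda_2\end{bmatrix},
\]
which is positive definite exactly when $\kappa\lambda_2>\iota^2/\varepsilon$.

\begin{theorem}\label{thm}
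Let Assumptions \ref{as:graph}--\ref{as:monotone} hold, and let
$\kappa\lambda_2>\iota^2/\varepsilon$. Take any constants
\begin{equation}\label{rates}
0<\lambda_a\le2\lambda_{\min}(M),\qquad\lambda_b\ge2(\iota+c).
\end{equation}
If the attacks satisfy (\ref{duration}) with
$T_a>(\lambda_a+\lambda_b)/\lambda_a$, then every solution of (\ref{alg})
satisfies (\ref{goal}) with
\[
\varsigma=e^{(\lambda_a+\lambda_b)T_0},\qquad
\eta=\lambda_a-(\lambda_a+\lambda_b)/T_a>0 .
\]
\end{theorem}

\begin{IEEEproof}
Replacing $\bx^i$ by $\bx^i-x^*$ and $F$ by $F(\cdot+x^*)$, we may assume
$x^*=0$. Then $y^TF(y)\ge\varepsilon\|y\|^2$ and $\|F(y)\|\le\iota\|y\|$ for
all $y$. By (\ref{alg}), $V=\|\bx\|^2$ satisfies
\begin{equation}\label{Vdot}
-\tfrac12\dot V=\sum_ix_i^TF_i(\bx^i)+\bx^T(\cL_t\otimes I_n)\bx .
\end{equation}

\textbf{Step i): decay without attacks.} Let $x$ be the actual profile and
$\bar x$ the average estimate, and put
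\[
r=\max\{\|x\|,\|\bar x\|\},\qquad
d=\Big(\sum_i\|\bx^i-\bar x\|^2\Big)^{1/2}.
\]
The $i$th block of $x-\bar x$ is a block of $\bx^i-\bar x$, so
$\|x-\bar x\|\le d$. We claim that
\begin{equation}\label{chain}
\sum_ix_i^TF_i(\bx^i)\;\ge\;x^TF(\bar x)-\iota rd\;\ge\;
\varepsilon r^2-2\iota rd .
\end{equation}
The first inequality is Cauchy--Schwarz, since
$\|F_i(\bx^i)-F_i(\bar x)\|\le\iota\|\bx^i-\bar x\|$. For the second,
$x^TF(\bar x)$ differs from $x^TF(x)$ by at most $\|x\|\iota d\le\iota rd$,
and from $\bar x^TF(\bar x)$ by at most $d\|F(\bar x)\|\le\iota rd$. One of
$x^TF(x)$ and $\bar x^TF(\bar x)$ is at least $\varepsilon r^2$, which proves
the claim.

The vector $v=\col(\sqrt N\,r,d)$ satisfies $\|v\|^2\ge N\|\bar x\|^2+d^2=V$.
For $t\notin\Xi_a$ we have $\cL_t=\kappa\cL$, so (\ref{gap}), (\ref{Vdot}) and
(\ref{chain}) give
\[
-\tfrac12\dot V\ge\varepsilon r^2-2\iota rd+\kappa\lambda_2d^2
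=v^TMv\ge\tfrac12\lambda_aV .
\]

\textbf{Step ii): integration through the attacks.} Since
$|x_i^TF_i(\bx^i)|\le\iota\|\bx^i\|^2$, (\ref{Vdot}) gives
$\dot V\le2(\iota+c)V\le\lambda_bV$ for $t\in\Xi_a$. Gr\"onwall's inequality
now yields
\[
V(t)\le e^{-\lambda_a(t-t_0)+(\lambda_a+\lambda_b)|\Xi_a(t_0,t)|}\,V(t_0),
\]
and (\ref{duration}) turns this into (\ref{goal}).
\end{IEEEproof}

The original theorem is a special case. Its constants $\lambda_a$ and
$\lambda_b$ are specified in the course of its proof, and we write them out in
(\ref{FHconst}). In \cite{FengHu}, $c$ denotes the norm of the Laplacian under
attack. Since $\lambda_b$ is a constant, we read $c$ as the maximum of this
norm over the graphs that occur during attacks.

\begin{corollary}\label{cor}
\textit{(Feng and Hu \cite[Theorem~1]{FengHu})}
Let Assumptions \ref{as:graph}--\ref{as:monotone} hold, let
$\kappa\lambda_2>\iota^2/\varepsilon+\iota$, and set
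\begin{equation}\label{FHconst}
\begin{aligned}
\lambda_a&=2\lambda_{\min}\big(M-\diag\{0,\iota\}\big),\\
\lambda_b&=2\left\|\begin{bmatrix}c-\varepsilon/N&c+\iota/\sqrt N\\
c+\iota/\sqrt N&c+\iota\end{bmatrix}\right\| .
\end{aligned}
\end{equation}
Suppose that, for some $\eta^*\in(0,\lambda_a)$ and $\mu>1$, the attack
parameters satisfy
\[
T_f>2\ln(\mu)/\eta^*,\qquad T_a>(\lambda_a+\lambda_b)/(\lambda_a-\eta^*).
\]
Then (\ref{goal}) holds with $\varsigma=e^{(\lambda_a+\lambda_b)T_0}$ and
$\eta=\lambda_a-(\lambda_a+\lambda_b)/T_a-\eta^*>0$.
\end{corollary}

\begin{IEEEproof}
Subtracting $\diag\{0,\iota\}$ cannot raise the least eigenvalue, and the norm
of a matrix is at least each of its entries. So the constants (\ref{FHconst})
satisfy (\ref{rates}). The condition on $T_a$ says that $\eta>0$, and
Theorem~\ref{thm} gives (\ref{goal}) with the larger rate $\eta+\eta^*$.
\end{IEEEproof}

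\begin{remark}
The four-term expansion always uses monotonicity at $\bar x$. In place of
(\ref{chain}) it gives the lower bound
$\varepsilon\|\bar x\|^2-2\iota\|\bar x\|d-\iota d^2$, whose last term causes
the summand $\iota$ in the threshold of Corollary~\ref{cor}. Some authors keep
a separate Lipschitz constant $\theta\le\iota$ for
$\bx\mapsto\col(F_1(\bx^1),\dots,F_N(\bx^N))$, and require
$\kappa\lambda_2>(\iota+\theta)^2/(4\varepsilon)+\theta$
\cite[Theorem~2]{Bianchi}. With this constant, the first loss in (\ref{chain})
is at most $\theta rd$. Theorem~\ref{thm} therefore also holds with
$(\iota+\theta)/2$ in place of $\iota$ in $M$, under the condition
$\kappa\lambda_2>(\iota+\theta)^2/(4\varepsilon)$.
\end{remark}

\begin{remark}
The two Lyapunov functions of \cite{FengHu} are $\alpha V/2$ and $\beta V/2$
with $\alpha\ne\beta$, and each switch is charged the factor
$\mu=\max\{\alpha/\beta,\beta/\alpha\}$. The frequency condition and the loss
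$\eta^*$ serve only to offset these factors. They disappear when one works
with $V$ itself, as in \cite{DePersisTesi,Zhai}.
\end{remark}

\section{Examples}

Both examples use two players with scalar actions and costs
\[
J_1=\tfrac{\varepsilon}{2}x_1^2+x_1x_2,\qquad
J_2=\tfrac{\varepsilon}{2}x_2^2-x_1x_2 .
\]
Assumption~\ref{as:monotone} holds with $\iota^2=1+\varepsilon^2$. We take
$\bar a_{12}=\bar a_{21}=1$, so that $a_{12}=a_{21}=\frac12$ and
$\lambda_2=1$.

\begin{example}
(Comparison of the Conditions) Let $\varepsilon=1$. Theorem~\ref{thm} requires
$\kappa>2$, whereas Corollary~\ref{cor} requires $\kappa>2+\sqrt2$. With the
weights of \cite{FengHu}, at most one edge of weight $1$ survives an attack,
so we may take $c=\sqrt2$. For $\kappa=17/4$, Theorem~\ref{thm} applies with
$\lambda_a=\frac12$ and $\lambda_b=4\sqrt2$ whenever
$T_a>1+8\sqrt2\approx12.3$. The constants (\ref{FHconst}) are
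$\lambda_a\approx0.261$ and $\lambda_b\approx8.94$, and they require $T_a>35$.
\end{example}

\begin{example}
(Size of the Gain Threshold) Suppose that there are no attacks. Write
$\bx^i=\col(x^i_1,x^i_2)$, and put $p=x^1_1+\mathrm jx^2_2$ and
$q=x^2_1+\mathrm jx^1_2$, where $\mathrm j^2=-1$. Then (\ref{alg}) reads
\[
\dot p=-\varepsilon p+\mathrm jq-\tfrac\kappa2(p-q),\qquad
\dot q=\tfrac\kappa2(p-q).
\]
The characteristic polynomial is
$s^2+(\varepsilon+\kappa)s+\frac\kappa2(\varepsilon-\mathrm j)$. It has the
imaginary root $s=\mathrm j\sqrt{\kappa\varepsilon/2}$ when
$2\varepsilon(\varepsilon+\kappa)^2=\kappa$. For $\varepsilon^2<1/8$, this
happens at
\[
\kappa=\frac{1-4\varepsilon^2+\sqrt{1-8\varepsilon^2}}{4\varepsilon},
\]
and the algorithm then has a nonconstant periodic solution. For this gain,
$\kappa\lambda_2\varepsilon/\iota^2\to\frac12$ as $\varepsilon\to0$. Hence no
condition $\kappa\lambda_2>C\iota^2/\varepsilon$ with a constant $C<\frac12$
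guarantees convergence, even without attacks.
\end{example}

\section{Conclusion}

We have reproved the theorem of Feng and Hu, with its constants, from the
two-step estimate (\ref{chain}) and one integration. Under Assumptions
\ref{as:graph}--\ref{as:monotone}, exponential convergence holds whenever
$\kappa\lambda_2>\iota^2/\varepsilon$ and the attack duration satisfies
$T_a>1+(\iota+c)/\lambda_{\min}(M)$, however often the attacks occur. The best
constant in front of $\iota^2/\varepsilon$ lies between $\frac12$ and $1$; we
have not determined it.

\begin{thebibliography}{9}

\bibitem{FengHu} Z. Feng, G. Hu, ``Attack-resilient distributed algorithms for
exponential Nash equilibrium seeking,'' arXiv:2009.10666, 2020.

\bibitem{GadjovPavel} D. Gadjov, L. Pavel, ``A passivity-based approach to
Nash equilibrium seeking over networks,'' \emph{IEEE Trans. Autom. Control},
64(3): 1077--1092, 2019; arXiv:1705.02424.

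\bibitem{Pavel} L. Pavel, ``Distributed GNE seeking under partial-decision
information over networks via a doubly-augmented operator splitting
approach,'' arXiv:1808.04465, 2018.

\bibitem{Bianchi} M. Bianchi, S. Grammatico, ``Continuous-time fully
distributed generalized Nash equilibrium seeking for multi-integrator
agents,'' arXiv:1911.12266, 2019.

\bibitem{Tang} Y. Tang, P. Yi, Y. Zhang, D. Liu, ``Nash equilibrium seeking
over directed graphs,'' arXiv:2005.10495, 2020.

\bibitem{DePersisTesi} C. De Persis, P. Tesi, ``On resilient control of
nonlinear systems under Denial-of-Service,'' arXiv:1404.1668, 2014.

\bibitem{Zhai} Y. Zhai, R. Yuan, H. Su, ``Nash equilibrium seeking in
networked games with intermittent communication,'' arXiv:2310.02538, 2023.

\end{thebibliography}
\end{document}
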